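\documentclass[12pt,a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sn}{sn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\one}{\mathbf{1}}

\title{Minimal Perimeter Polygons in Nonconvex Bodies:\\
\textit{The Fagnano Problem in Every Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fagnano's problem of 1775 asks for the shortest triangle inscribed in an acute triangle. Nath and Choudhary recently solved its analogue for a quadrangle with one reflex and three acute angles. We solve the problem in Euclidean, spherical and hyperbolic space of every dimension $d$, for a body bounded by $d$ walls through a vertex and by an arbitrary far boundary. If no two walls form an obtuse angle, the minimal perimeter is found by minimizing finitely many explicit quadratic forms on the far boundary, and a single formula gives all the minimal polygons. In the plane we remove the acuteness assumptions altogether. For the Euclidean $d$-dimensional analogues of the nonconvex quadrangle we also prove a min--max formula, valid for all angles, in terms of auxiliary simplices. Finally, we show that the angle condition in the first result is sharp and that the search over the order of the walls makes the problem NP-hard.
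\end{abstract}

\section{Introduction}

Reflection is one of the oldest tools of geometric optimization. Heron found the shortest path between two points by way of a line by reflecting one of the points. Schwarz and Fej\'er treated Fagnano's problem in the same spirit, unfolding an inscribed triangle into a path whose length can be compared with that of a segment.

Unfolding always gives a lower bound. It solves the problem only if the segment folds back into an admissible polygon, and with two mirrors in a plane this is easy to check. With $d$ mirrors in space, the mirrors can be visited in $d!$ orders. For a given order, the segment may cross the unfolded mirrors out of turn, or the folded path may leave the body.

The main observation of this paper is that, when no two mirrors form an obtuse angle, these failures do not affect the \emph{smallest} of the $d!$ lower bounds. That bound is always attained inside the body. This gives a solution of the Fagnano problem for a large class of nonconvex bodies in every dimension.

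\section{The Classical Fagnano Problem}

The orthic triangle of a triangle has the feet of the three altitudes as its vertices.

\begin{theorem}[\textbf{Fagnano}]\label{thm:fagnano}
Among the triangles with one vertex on each side of an acute triangle, the orthic triangle, and no other, has the least perimeter.
\end{theorem}

Schwarz's proof by repeated reflection is given in \cite[p.~88]{CG}. Fej\'er's proof \cite[p.~3]{AMS} first fixes one vertex, finds the other two by reflection, and then moves the fixed vertex. We follow this two-step plan.

\subsection{Billiards and Related Problems}

The orthic triangle is a closed billiard trajectory, and most work in higher dimensions takes this point of view. Bezdek and Bezdek \cite{BB} characterized the shortest generalized billiard trajectories of a convex body through the polygons that cannot be translated into its interior. Using this, Akopyan and Balitskiy \cite{AB} proved that in a Euclidean simplex with acute dihedral angles the shortest trajectory is a classical one with $d+1$ bounces. Theirs is the closest earlier result in higher dimensions that we know. It concerns convex bodies, and it does not give the trajectory or its length. B\'edaride and Rao \cite{BR} found explicit trajectories in regular simplices.

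For polygons with vertices in given convex sets, visited in a given order, optimality conditions and numerical methods appear in \cite{NCP,CNP}. Other planar variants concern quadrangles inscribed in convex quadrangles \cite{MMP} and weighted perimeters \cite{HD,AP}; we do not treat these.

We shall use the product of the reflections in all the walls. Its description by a triangular matrix is classical in the theory of reflection groups \cite{Cox}, and McMullen \cite{McM} compared different orders of the factors in connection with billiards.

\subsection{From Nonconvex Quadrangles to Nonconvex Bodies}

Our starting point is the following result.

\begin{theorem}[\textbf{Nath and Choudhary} {\cite[Theorem 4.1]{NC}}]\label{thm:NC}
Suppose that the quadrangle $ABCD$ is reflex at $C$ and acute at $A$, $B$ and $D$. Then the shortest triangle with vertices on $AB$, $AD$ and $BC\cup CD$ is the orthic triangle of an auxiliary triangle. This is \textup{(A)} $\triangle AMN$, if the perpendicular to $AC$ at $C$ meets $AB$ at $M$ and $AD$ at $N$; or \textup{(B)} $\triangle ABW$, if that perpendicular misses, say, $AB$, and the line $BC$ meets $AD$ at $W$.
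\end{theorem}

We shall replace the plane by a space of any dimension and constant curvature, and the chain $BC\cup CD$ by an arbitrary far boundary. No condition will be placed on the angles along that boundary.

\medskip
\textbf{Notation.} Let $d\ge2$ and $\kappa\in\{0,1,-1\}$.
\begin{itemize}
\item We work in
\[
\M=\{X=(x_0,x)\in\R\times\R^d:\ x_0>0,\ x_0^2+\kappa|x|^2=1\},\qquad A=(1,0).
\]
For $\kappa=0,1,-1$ this is the usual model of Euclidean space, of the open hemisphere centred at $A$, and of hyperbolic space. Accordingly $\sn t$ means $t$, $\sin t$ or $\sinh t$. When $\kappa=0$ we identify $X$ with $x$, so that $A$ is the origin.
\item $[x_0:x]$ is the positive multiple of $(x_0,x)$ lying in $\M$. The geodesic segment $XY$ is the image of the straight segment from $X$ to $Y$ under this projection. Its length is $|XY|$.
\item Orthogonal maps of $\R^d$ act on $\M$ as isometries fixing $A$. We have $|x|=\sn|AX|$, and
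\begin{equation}\label{eq:chord}
2\sn\bigl(|XY|/2\bigr)=|x-y|\qquad\text{whenever }x_0=y_0 .
\end{equation}
\end{itemize}

\section{The Fagnano Problem for a Corner Body}

Let $n_1,\dots,n_d$ be linearly independent unit vectors in $\R^d$, and put $f_i(X)=n_i\cdot x$. They define the \emph{walls} $H_i=\{f_i=0\}$ and the \emph{corner} $K=\{f_1\ge0,\dots,f_d\ge0\}$ in $\M$. The dihedral angle $\theta_{ij}$ of $K$ between $H_i$ and $H_j$ is given by
\[
c_{ij}:=\cos\theta_{ij}=-n_i\cdot n_j\qquad(i\ne j).
\]
The corner is \emph{non-obtuse} if all $c_{ij}\ge0$.

A \emph{corner body} is a compact set $\Omega\subset K$ that contains a neighbourhood of $A$ in $K$. Its \emph{faces} at $A$ are the sets $F_i=\{X\in H_i: AX\subset\Omega\}$. Its \emph{far boundary} $\Gamma$ is its boundary relative to $K$. In Theorems \ref{thm:main} and \ref{thm:plane}, $\Gamma$ may also be any larger compact subset of $\Omega\setminus\{A\}$. We study the following problem.

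\begin{quote}
Find the shortest closed polygons that have one vertex on each face $F_1,\dots,F_d$ and one vertex on $\Gamma$, the vertices being joined in any order.
\end{quote}

In symbols, let $\sigma=(\sigma_1,\dots,\sigma_d)$ be an order of the indices $1,\dots,d$. A closed geodesic polygon $ZX_{\sigma_1}\cdots X_{\sigma_d}$ is \emph{inscribed} if $Z\in\Gamma$ and $X_i\in F_i$ for all $i$. We write $p$ for the infimum of the perimeters of the inscribed polygons of all orders. Vertices may coincide, and polygons tracing the same closed curve, in either direction, are identified. As in \cite{NC}, the sides are not required to stay in $\Omega$.

For $d=2$, every simple polygon lying in its convex angle at $A$ is a corner body, with $\Gamma$ the union of the sides not containing $A$. This covers all convex quadrangles $ABCD$ and all quadrangles that are reflex at $C$.

In $\R^d$ the analogue of the nonconvex quadrangle is the \emph{dart}. Choose $B_i\neq A$ on the edge of $K$ opposite to $H_i$, and a point $C$ in the interior of the simplex $AB_1\cdots B_d$. Remove the simplex $CB_1\cdots B_d$ from $AB_1\cdots B_d$ and take the closure. In the basis $B_1,\dots,B_d$, with $C=(\xi_1,\dots,\xi_d)$, the dart is
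\[
\Bigl\{y\ge0:\ \sum_i y_i+\Bigl(1-\sum_i\xi_i\Bigr)\min_i\frac{y_i}{\xi_i}\le1\Bigr\}.
\]
The function on the left is concave, so the complement of a dart in $K$ is convex.

\section{Solution of the Fagnano Problem for a Corner Body}

Fix an order $\sigma$, and write $j\prec i$ if $j$ comes before $i$. For a point $Z=(z_0,z)$ put $f_i=f_i(Z)$, and define recursively
\begin{equation}\label{eq:ab}
a_i=f_i+2\sum_{j\prec i}c_{ij}a_j,\qquad
b_i=f_i+2\sum_{j\succ i}c_{ij}b_j,\qquad
\Phi_\sigma(Z)=\sum_{i=1}^d a_if_i .
\end{equation}
Equivalently, let $U$ be the matrix with $U_{ij}=2c_{ij}$ for $i\prec j$ and $U_{ij}=0$ otherwise. Then
\begin{equation}\label{eq:matrix}
a=(I-U^{T})^{-1}f,\qquad b=(I-U)^{-1}f,\qquad \Phi_\sigma=f^{T}(I-U)^{-1}f .
\end{equation}
If $K$ is non-obtuse and $Z\in K$, then $a_i,b_i\ge0$. In that case we put $t_i=a_i/(a_i+b_i)$, with $t_i=0$ when $a_i=0$.

Our main theorem determines the minimal perimeter and all minimal polygons.

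\begin{theorem}\label{thm:main}
Let $\Omega$ be a corner body with a non-obtuse corner, in any dimension $d\ge2$ and for any $\kappa\in\{0,1,-1\}$. Then
\begin{equation}\label{eq:main}
\sn^2\frac p2=\min_\sigma\ \min_{Z\in\Gamma}\ \Phi_\sigma(Z),
\end{equation}
with $p<\pi$ if $\kappa=1$. The inscribed polygons of minimal perimeter are exactly the curves
\begin{equation}\label{eq:curve}
\gamma_{\sigma,Z}(t)=\Bigl[\,z_0:\ z-2\sum_{i=1}^d\min\{(1-t)a_i,\ tb_i\}\,n_i\Bigr],\qquad 0\le t\le1,
\end{equation}
for which $(\sigma,Z)$ attains the minimum in \eqref{eq:main}. Each of them lies in $\Omega$, and has the vertices $Z$ and $X_i=\gamma_{\sigma,Z}(t_i)\in F_i$.
\end{theorem}

In the plane the angle at $A$ may be obtuse as well.

\begin{theorem}\label{thm:plane}
Let $d=2$ and $\kappa\in\{0,1,-1\}$. Let $\alpha\in(0,\pi)$ be the angle at $A$, and let $r$ be the distance from $A$ to $\Gamma$. Then
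\[
\sn\frac p2=\sn r\cdot\sin\bigl(\min\{\alpha,\pi/2\}\bigr).
\]
Each point $Z\in\Gamma$ with $|AZ|=r$ gives one minimal triangle, as follows, and there are no others.

\textup{(A)} If $\alpha<\pi/2$, its remaining vertices are the points where the segment joining the mirror images of $Z$ in $H_1$ and $H_2$ meets $F_1$ and $F_2$.

\textup{(B)} If $\alpha\ge\pi/2$, it is the segment $AZ$ traversed twice.
\end{theorem}

The auxiliary triangles of Theorem \ref{thm:NC} also have a counterpart in every dimension, and it needs no angle condition. For $\lambda=(\lambda_1,\dots,\lambda_d)\ge0$, let $R_\sigma(\lambda)$ be the radius of the smallest ball containing the $d+1$ points
\[
\sum_{j\le k}\lambda_{\sigma_j}n_{\sigma_j},\qquad k=0,1,\dots,d .
\]
If all $\lambda_i>0$, let $\Delta(\lambda)$ be the simplex $\{X\in K:\sum\lambda_if_i(X)\le1\}$.

\begin{theorem}\label{thm:aux}
Let $\Omega\subset\R^d$ be a dart with arbitrary angles or, more generally, a corner body for which $K\setminus\Omega$ is convex. Then
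\begin{equation}\label{eq:minmax}
p=\min_\sigma\ \max_{\Delta(\lambda)\subset\Omega}\ \frac1{R_\sigma(\lambda)} .
\end{equation}
Minimal polygons exist, and they lie in $\Omega$. Let $P$ be one of order $\sigma$, and let $\Delta$ attain the inner maximum for $\sigma$. Then the vertex $Z$ of $P$ lies on the facet of $\Delta$ opposite to $A$, and $P$ is a shortest polygon with vertices on the $d+1$ facet hyperplanes of $\Delta$ in that order.
\end{theorem}

The proofs rest on two facts and two lemmas about the reflections $s_ix=x-2(n_i\cdot x)n_i$. Whenever a single order is under discussion, we relabel the walls so that $\sigma=(1,\dots,d)$, and we put $w=s_1\cdots s_d$.

\medskip
\textbf{Fact 1:} For $x,y\in\R^d$ we have $|x-s_iy|^2=|x-y|^2+4(n_i\cdot x)(n_i\cdot y)$.

\begin{proof}
Expand the square of $(x-y)+2(n_i\cdot y)n_i$.
\end{proof}

\textbf{Fact 2:} Let $u_k=s_k\cdots s_1z$ and $v_k=s_{k+1}\cdots s_dz$, so that $u_0=v_d=z$. Then $a_k=n_k\cdot u_{k-1}$, $b_k=n_k\cdot v_k$, and
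\begin{equation}\label{eq:uv}
u_k=z-2\sum_{j\le k}a_jn_j,\qquad v_k=z-2\sum_{j>k}b_jn_j .
\end{equation}
Moreover $|u_k-v_k|^2=|z-wz|^2=4\Phi_\sigma(Z)$ for all $k$, and $\Phi_\sigma$ is a positive definite quadratic form in $z$.

\begin{proof}
If \eqref{eq:uv} holds for $u_{k-1}$, then $n_k\cdot u_{k-1}=a_k$ by \eqref{eq:ab}, and so $u_k=u_{k-1}-2a_kn_k$. The same induction, run downwards, applies to $v_k$. Fact 1 gives $|z-u_k|^2=|z-u_{k-1}|^2+4f_ka_k$, whence $|u_d-v_d|^2=4\Phi_\sigma(Z)$. Since $u_k-v_k=s_k\cdots s_1(z-wz)$, its length does not depend on $k$. Finally, $\Phi_\sigma(Z)=|\sum a_jn_j|^2$ vanishes only if $a=0$, and then $f=0$ and $z=0$.
\end{proof}

\begin{lemma}\label{lem:unfold}
Let $K$ be non-obtuse and $Z\in K\setminus\{A\}$. A closed curve that starts at $Z$ and meets $H_1,\dots,H_d$ in this order has length at least $|Z\,wZ|$. A curve with equality exists if and only if there are numbers
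\begin{equation}\label{eq:times}
0\le\tau_1\le\dots\le\tau_d\le1\qquad\text{with}\qquad(1-\tau_k)a_k=\tau_kb_k\quad\text{for all }k .
\end{equation}
In that case the curve is $\gamma_{\sigma,Z}$, and it is the polygon with vertices $Z$ and $\gamma_{\sigma,Z}(\tau_k)\in H_k$.
\end{lemma}

\begin{proof}
The meeting points $X_k\in H_k$ cut the curve into arcs numbered $0,\dots,d$, some of which may be points. Apply $w_k=s_1\cdots s_k$ to the $k$th arc. Since $w_kX_k=w_{k-1}X_k$, the images form a path of the same length from $Z$ to $wZ$. This proves the inequality, and equality means that the path runs monotonically along the segment from $Z$ to $wZ$.

Put $\ell_k(t)=(1-t)u_k+tv_k$. The segment in question is $t\mapsto[z_0:\ell_0(t)]$, and $w_k^{-1}\ell_0=\ell_k$. In the case of equality, therefore, there are numbers $0=\tau_0\le\tau_1\le\dots\le\tau_{d+1}=1$ such that the $k$th arc is
\begin{equation}\label{eq:arcs}
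[z_0:\ell_k(t)],\qquad \tau_k\le t\le\tau_{k+1}.
\end{equation}
By Fact 2, $n_k\cdot\ell_k(t)=tb_k-(1-t)a_k$. So the conditions $X_k\in H_k$ are exactly the equations in \eqref{eq:times}.

Conversely, assume \eqref{eq:times}. Then $\ell_{k-1}(\tau_k)=s_k\ell_k(\tau_k)=\ell_k(\tau_k)$ and $\ell_0(0)=\ell_d(1)=z$. Hence the segments \eqref{eq:arcs} form a closed polygon of length $|Z\,wZ|$ with its $k$th vertex on $H_k$.

Finally, let $\tau_k\le t\le\tau_{k+1}$. As $a_j,b_j\ge0$, we have $(1-t)a_j\le tb_j$ for $j\le k$ and $(1-t)a_j\ge tb_j$ for $j>k$. By \eqref{eq:uv}, the point \eqref{eq:arcs} is therefore $\gamma_{\sigma,Z}(t)$.
\end{proof}

Condition \eqref{eq:times} can fail. For example, if $d=3$, $c_{12}=0<c_{23}$ and $f_2=0<f_1,f_3$, its equations force $\tau_1>0=\tau_2$. The next lemma shows that the smallest of the lower bounds is nevertheless attained. Define
\[
L(Z)=\min_\sigma|Z\ s_{\sigma_1}\cdots s_{\sigma_d}Z| .
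\]
By \eqref{eq:chord} and Fact 2, $\sn^2(L(Z)/2)=\min_\sigma\Phi_\sigma(Z)$, and the same orders attain both minima. Here we use that distances in the open hemisphere are less than $\pi$.

\begin{lemma}\label{lem:key}
Let $K$ be non-obtuse and $Z\in K\setminus\{A\}$. The least length of a closed curve through $Z$ that meets all the walls is $L(Z)$. The curves of this length are exactly the $\gamma_{\sigma,Z}$ for which $\sigma$ minimizes $\Phi_\sigma(Z)$. Each of them lies in $K$, and is a polygon with vertices $Z$ and $\gamma_{\sigma,Z}(t_i)\in H_i$.
\end{lemma}

\begin{proof}
Such a curve meets the walls in some order $\sigma$. By Lemma \ref{lem:unfold} its length is at least $L(Z)$, and equality forces $\sigma$ to be minimizing and the curve to be $\gamma_{\sigma,Z}$.

Conversely, let $\sigma=(1,\dots,d)$ be minimizing. The numbers $t_k$ satisfy the equations in \eqref{eq:times}, so only their order is in doubt. Suppose that $t_k>t_{k+1}$. Put $c=c_{k,k+1}$, and let $\sigma'$ be the order obtained by exchanging $k$ and $k+1$.

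\begin{description}
\item[\textbf{Case 1}] Suppose $c>0$. Put $u=u_{k-1}$, $v=v_{k+1}$, $a'=n_{k+1}\cdot u$ and $b'=n_k\cdot v$. By \eqref{eq:uv},
\[
a'=f_{k+1}+2\sum_{j<k}c_{j,k+1}a_j,\qquad b'=f_k+2\sum_{j>k+1}c_{jk}b_j ,
\]
so $0\le a'\le a_{k+1}$ and $0\le b'\le b_k$. Fact 2 and two applications of Fact 1 give
\begin{align*}
\Phi_\sigma(Z)&=\tfrac14|u-s_ks_{k+1}v|^2=\tfrac14|u-v|^2+a'b_{k+1}+a_k(b'+2cb_{k+1}),\\
\Phi_{\sigma'}(Z)&=\tfrac14|u-s_{k+1}s_kv|^2=\tfrac14|u-v|^2+a_kb'+a'(b_{k+1}+2cb').
\end{align*}
Therefore
\[
\Phi_{\sigma'}(Z)-\Phi_\sigma(Z)=2c\,(a'b'-a_kb_{k+1})\le2c\,(a_{k+1}b_k-a_kb_{k+1}).
\]
Since $t_k>0$, we have $a_k>0$ and $a_{k+1}\ge2ca_k>0$. The inequality $t_k>t_{k+1}$ then says that $a_kb_{k+1}>a_{k+1}b_k$. Thus $\Phi_{\sigma'}(Z)<\Phi_\sigma(Z)$, which is impossible.

\item[\textbf{Case 2}] Suppose $c=0$. Then the recursions \eqref{eq:ab} are the same for $\sigma$ and $\sigma'$. Each wall keeps its numbers $a_i,b_i,t_i$, the order $\sigma'$ is again minimizing, and $\gamma_{\sigma',Z}=\gamma_{\sigma,Z}$. The exchange lowers by one the number of pairs $i\prec j$ with $t_i>t_j$.
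\end{description}

After finitely many exchanges as in Case 2, the $t_i$ are in nondecreasing order. By Lemma \ref{lem:unfold}, $\gamma_{\sigma,Z}$ is a polygon of length $L(Z)$ with the stated vertices.

It remains to show that it lies in $K$. Put $m_i(t)=\min\{(1-t)a_i,tb_i\}$. Then $f_j(\gamma_{\sigma,Z}(t))$ is a positive multiple of
\[
g_j(t)=f_j-2m_j(t)+2\sum_{i\ne j}c_{ij}m_i(t).
\]
Every $m_i$ is concave, and $m_j$ is affine on $[0,t_j]$ and on $[t_j,1]$. As $c_{ij}\ge0$, the function $g_j$ is concave on each of these two intervals. Since $g_j(0)=g_j(1)=f_j\ge0$ and $g_j(t_j)=0$, it is nonnegative on $[0,1]$.
\end{proof}

We can now let $Z$ move and prove the three theorems.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set $\Gamma$ is compact and does not contain $A$. It is nonempty because $K$ is connected and not compact. So $L$ attains a positive minimum $p^*$ on $\Gamma$. By Lemma \ref{lem:key}, every closed curve meeting $\Gamma$ and all the walls has length at least $p^*$, with equality exactly for the curves $\gamma=\gamma_{\sigma,Z}$ of the minimizing pairs. It is therefore enough to show that $AX\subset\Omega$ for every point $X$ of such a curve $\gamma$. This will show both that $\gamma\subset\Omega$ and that $X_i\in F_i$.

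For $0<\mu<1$, let $h_\mu$ send each point $X$ to the point of $AX$ at distance $\mu|AX|$ from $A$. In polar coordinates about $A$ the metric is $dr^2+\sn^2r\,d\omega^2$. The function $\sn$ is strictly increasing in the relevant range, since $r<\pi/2$ when $\kappa=1$. Hence $h_\mu\gamma$ is strictly shorter than $\gamma$. It still meets every wall, so it misses $\Gamma$.

Now let $X\ne A$ be a point of $\gamma$. By Lemma \ref{lem:key}, $X\in K$. The set $AX\setminus\{X\}$ is thus a connected subset of $K$ that contains $A$ and misses the boundary of $\Omega$ relative to $K$. It therefore lies in $\Omega$, and so does its closure $AX$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
For either order, $w$ is a rotation through $\pm2\alpha$. Fact 2 gives $\Phi_\sigma(Z)=\sn^2|AZ|\,\sin^2\alpha$. Reversing the order exchanges $a$ and $b$, so the two orders give the same curve \eqref{eq:curve}, traversed in opposite directions.

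\begin{description}
\item[\textbf{Case 1}] Suppose $\alpha<\pi/2$. By Theorem \ref{thm:main} the formula holds, and the minimal triangles correspond to the points of $\Gamma$ nearest to $A$. By \eqref{eq:arcs}, the side $X_1X_2$ lies on the segment from $s_1Z$ to $s_2Z$. This segment meets each wall $H_i$ only once, because $a_i+b_i>0$.

\item[\textbf{Case 2}] Suppose $\alpha=\pi/2$. Theorem \ref{thm:main} applies again. Now $a_i=b_i=f_i$, so $\gamma_{\sigma,Z}(t)=[z_0:|1-2t|\,z]$, which is $AZ$ traversed twice.

\item[\textbf{Case 3}] Suppose $\alpha>\pi/2$, and let $\triangle ZX_1X_2$ be inscribed. Choose a right-angled corner $K'\subset K$ with vertex $A$ that contains $Z$. Label its walls $H_1',H_2'$ in the same rotational order as $H_1,H_2$. Then $X_i$ and $Z$ lie in opposite closed half-planes of $H_i'$, so the triangle meets both walls of $K'$. Apply Lemma \ref{lem:key} to $K'$, with the computation of Case 2. The perimeter is at least $2|AZ|\ge2r$, and it equals $2r$ only if $|AZ|=r$ and the triangle is $AZ$ traversed twice. For such $Z$, the choice $X_1=X_2=A$ gives equality.\qedhere
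\end{description}
\end{proof}

The next proof combines convex duality with a translation argument in the spirit of \cite{BB}. When $\Omega$ is itself a simplex, \eqref{eq:minmax} is essentially a dual form of the characterization in \cite{BB}, and it resembles Haim-Kislev's formula for the symplectic capacity of a polytope \cite{HK}. The point here is that $\Omega$ may be nonconvex.

\begin{proof}[Proof of Theorem \ref{thm:aux}]
Let $T$ be the closure of $K\setminus\Omega$. It is convex, $A\notin T$, and $\Gamma=\Omega\cap T$. For $z\in\R^d$, let $\Psi_\sigma(z)$ be the least perimeter of a polygon $zx_{\sigma_1}\cdots x_{\sigma_d}$ subject only to $f_i(x_i)\le0$ for all $i$. The function $\Psi_\sigma$ is finite and convex, and $\Psi_\sigma\ge2\max_if_i$. So it attains a positive minimum $m_\sigma$ on $T$. The number $m=\min_\sigma m_\sigma$ is the least length of a closed curve meeting $T$ and every half-space $\{f_i\le0\}$. In particular $m\le p$.

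\medskip
\textbf{Step 1: $m=p$.} Let $P$ be any polygon as above with $z\in T$ and perimeter $m$. Define $v\in K$ by $f_i(v)=-\min_Pf_i$. Suppose that $v\ne0$. Since $\Omega$ is bounded, $sv\in T$ for some $s>0$. With $\mu=s/(s+1)$, convexity gives
\[
\mu(z+v)=\mu z+(1-\mu)sv\in T .
\]
Thus $\mu(P+v)$ meets $T$ and every wall, and it is shorter than $P$. This is impossible. So $v=0$, which means that $P\subset K$ and $x_i\in H_i$.

For $0\le\mu<1$ the curve $\mu P$ is shorter than $m$ and meets every wall. Hence it misses $T$ and lies in $\Omega$. As $\Omega$ is closed, $P$ lies in $\Omega$ and is inscribed. Therefore $m=p$, and every minimal polygon lies in $\Omega$.

\medskip
\textbf{Step 2: duality.} Take $\sigma=(1,\dots,d)$, and put $y_i=z-x_i$ and $y_0=y_{d+1}=0$. The constraints become $n_i\cdot y_i\ge f_i(z)$, and the perimeter is
\[
E(y)=\sum_{k=0}^d|y_{k+1}-y_k|=\max_{|q_0|,\dots,|q_d|\le1}\ \sum_{i=1}^d(q_{i-1}-q_i)\cdot y_i .
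\]
Lagrange duality holds for a finite convex function, bounded below, under feasible affine constraints \cite[Theorem 28.2]{Roc}. It gives
\[
\Psi_\sigma(z)=\max_{\lambda\ge0}\Bigl(\lambda\cdot f(z)+\inf_y\Bigl(E(y)-\sum_i\lambda_in_i\cdot y_i\Bigr)\Bigr).
\]
Since $E$ is the support function of a compact convex set, the infimum is $0$ if there are $q_0,\dots,q_d$ in the unit ball with $q_{i-1}-q_i=\lambda_in_i$, and it is $-\infty$ otherwise. Such $q_k$ exist exactly when $R_\sigma(\lambda)\le1$. Hence
\begin{equation}\label{eq:dual}
\Psi_\sigma(z)=\max_{\lambda\in\Lambda}\lambda\cdot f(z),\qquad
\Lambda=\{\lambda\ge0:R_\sigma(\lambda)\le1\},
\end{equation}
where $\Lambda$ is compact and convex.

\medskip
\textbf{Step 3: the auxiliary simplex.} If $\Delta(\lambda)\subset\Omega$, then $\lambda\cdot f\ge1$ on $T$, and \eqref{eq:dual} gives $m_\sigma\ge1/R_\sigma(\lambda)$.

For a bilinear function on two nonempty closed convex sets, one of them bounded, the infimum and supremum may be interchanged \cite[Corollary 37.3.2]{Roc}. As $\lambda\mapsto\inf_T\lambda\cdot f$ is upper semicontinuous, some $\lambda^*\in\Lambda$ satisfies $\lambda^*\cdot f\ge m_\sigma$ on $T$. The set $T$ meets every edge of $K$, so all $\lambda_i^*>0$. For $\lambda=\lambda^*/m_\sigma$ we obtain $\Delta(\lambda)\subset\Omega$ and $R_\sigma(\lambda)\le1/m_\sigma$. Thus the inner maximum in \eqref{eq:minmax} equals $m_\sigma$, which proves \eqref{eq:minmax}.

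Finally, let $P$, $\sigma$ and $\Delta=\Delta(\lambda)$ be as in the statement. Then $p=m\le m_\sigma\le\Psi_\sigma(Z)\le p$, so $1/R_\sigma(\lambda)=p$. By \eqref{eq:dual}, $\Psi_\sigma\ge p\,\lambda\cdot f$ on all of $\R^d$. At $Z\in T$ this forces $\lambda\cdot f(Z)=1$. On the hyperplane $\lambda\cdot f=1$ it gives $\Psi_\sigma\ge p$, which is the last assertion.
\end{proof}

\begin{remark}[All quadrangles that are reflex at $C$]
Let $ABCD$ be a Euclidean quadrangle that is reflex at $C$, with arbitrary other angles. The point $Z$ of Theorem \ref{thm:plane} is the unique point of the solid triangle $BCD$ nearest to $A$. Since $\angle ACB+\angle ACD>\pi$, we may assume that $\angle ACD>\pi/2$. There are three possibilities.
\begin{enumerate}
\item If $\angle ACB\ge\pi/2$, then $Z=C$.
\item If $\angle ACB<\pi/2$ and $\angle B<\pi/2$, then $Z$ is the foot of the perpendicular from $A$ to $BC$, because the line $BC$ separates $A$ from $D$.
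\item If $\angle B\ge\pi/2$, then $Z=B$, because $\angle ABD>\angle ABC$.
\end{enumerate}
Suppose that $\angle A$ is acute. In the first two cases the perpendicular to $AZ$ at $Z$ cuts off the acute triangle $AMN$ or $ABW$. By Theorem \ref{thm:plane} this triangle has the same minimal triangle as $ABCD$. With Theorem \ref{thm:fagnano}, this recovers Theorem \ref{thm:NC}. In the third case the solution is the perpendicular from $B$ to $AD$, traversed twice. If $\angle A\ge\pi/2$, it is $AZ$ traversed twice.
\end{remark}

\begin{remark}[The two cases of Theorem \ref{thm:NC} in $\R^d$]
Let $\Omega$ be a dart with a non-obtuse corner. By homogeneity, the minimum points of $\Phi_\sigma$ on $\Gamma$ and on the simplex $CB_1\cdots B_d$ are the same. By Fact 2 there is exactly one, say $Z_\sigma$. Reversed orders give the same polygon, so there are at most $d!/2$ minimal polygons.

By \eqref{eq:matrix}, the gradient of $\Phi_\sigma$ with respect to $f$ is $a+b$. Hence $Z_\sigma=C$ if and only if the hyperplane
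\[
\sum_i\bigl(a_i(C)+b_i(C)\bigr)f_i(X)=2\Phi_\sigma(C),
\]
which passes through $C$, meets every edge $AB_i$. For $d=2$ this hyperplane is the perpendicular to $AC$ at $C$.

For example, let $AB_1B_2B_3$ be a regular tetrahedron of height $4$, and let $C$ be its centroid. Then $c_{ij}=1/3$, $f_i(C)=1$ and $f_i(B_i)=4$. For each order, $a=(1,\frac53,\frac{25}9)$, $b=(\frac{25}9,\frac53,1)$ and $\Phi_\sigma(C)=\frac{49}9$. As $4(a_i+b_i)\ge\frac{120}9>\frac{98}9$, we have $Z_\sigma=C$. So $p=14/3$, and there are three minimal skew quadrangles, one for each choice of the middle face.
\end{remark}

\section{Sharpness of the Solution}

Formula \eqref{eq:main} assumes a non-obtuse corner and involves a minimum over orders. We now examine these two features in Euclidean space. The angle condition cannot be weakened at all.

\begin{proposition}
If a corner $K\subset\R^d$ has an obtuse dihedral angle, then \eqref{eq:main} fails for some dart with corner $K$.
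\end{proposition}

\begin{proof}
Let $\theta=\theta_{12}>\pi/2$, and put $\lambda=(1,1,\delta,\dots,\delta)$ with $0<\delta<1$. Form a dart with the $B_i$ on the hyperplane $\lambda\cdot f=1$ and with $C$ on $\lambda\cdot f=1-\delta$.

At the midpoint of $B_1B_2$ we have $f=(\frac12,\frac12,0,\dots,0)$. There $\Phi_\sigma=\cos^2(\theta/2)$ for $\sigma=(1,\dots,d)$. The segment from $A$ to this midpoint meets $\Gamma$, so \eqref{eq:main} would give $p\le2\cos(\theta/2)$.

On the other hand, the dart contains $\Delta(\lambda/(1-\delta))$. Theorem \ref{thm:aux} gives $p\ge(1-\delta)/\max_\sigma R_\sigma(\lambda)$. As $\delta\to0$, every $R_\sigma(\lambda)$ tends to the radius of the smallest disc containing a triangle with two unit sides at the angle $\theta$. Since $\theta$ is obtuse, that radius is $\sin(\theta/2)$. But $1/\sin(\theta/2)>2\cos(\theta/2)$, so \eqref{eq:main} fails for small $\delta$.
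\end{proof}

For a dart with a non-obtuse corner, each order in \eqref{eq:main} leads to a convex quadratic program. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time rule selects the best order. A comparable phenomenon for symplectic capacities was found by Leipold and Vallentin \cite{LV}.

\begin{proposition}
When $d$ is part of the input, it is NP-hard to decide whether $p^2$ is at most a given rational number, for darts in $\R^d$ with rational vertices and all $\theta_{ij}<\pi/2$. The same holds for simplices.
\end{proposition}

\begin{proof}
For a cubic graph on $\{1,\dots,d\}$, let $\beta$ be the least number of vertices whose deletion leaves a bipartite graph. Deciding whether $\beta\le k$ is NP-complete \cite{CNR}. For an order $\sigma$, let $\beta_\sigma$ count the vertices that have both an earlier and a later neighbour. Then $\min_\sigma\beta_\sigma=\beta$. Indeed, the vertices with no earlier neighbour form an independent set, and so do those with no later neighbour. Conversely, one colour class of an induced bipartite subgraph can be put first and the other last.

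Let $G$ be the adjacency matrix, $\one$ the vector of ones, and $J=\one\one^T$. Put $\varepsilon=1/(1000d^2)$ and $S=I-\varepsilon G-2\varepsilon^2J$. The matrix $S$ is symmetric, rational and invertible, and
\[
S^2=I-2\varepsilon G+\varepsilon^2G^2-\eta J,\qquad
\eta=4\varepsilon^2-12\varepsilon^3-4d\varepsilon^4\in(3\varepsilon^2,4\varepsilon^2).
\]
Every row of $S$ has squared length $\rho=1+3\varepsilon^2-\eta\in(1-\varepsilon^2,1)$. Let the $n_i$ be the normalized rows, and put $\tau=4\varepsilon/\rho<1/(200d^2)$. The entries of $G^2$ lie in $[0,3]$, so
\begin{equation}\label{eq:cij}
0<2c_{ij}-\tau G_{ij}<\tau^2/2\qquad(i\ne j).
\end{equation}
In particular all $\theta_{ij}$ are acute.

Use the coordinates $y=Sz=\sqrt\rho\,f$, with standard basis $e_i$. Take either the dart with $B_i=2de_i$ and $C=\one$, or the simplex with $B_i=de_i$. In both cases $\Gamma$ contains $\one$ and lies in $\{\sum y_i\ge d\}$. By \eqref{eq:matrix}, $\rho\Phi_\sigma=Q=Q_0+Q_1$, where
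\[
Q_0(y)=|y|^2+y^TUy,\qquad Q_1(y)=y^T(U^2+U^3+\cdots)y .
\]
Since $U+U^T=2I-2S^2/\rho$, the form $Q_0$ does not depend on $\sigma$, and its gradient at $\one$ is a multiple of $\one$.

By \eqref{eq:cij}, the row and column sums of $U$ are at most $4\tau$, so $\|U\|\le4\tau\le\frac14$. Therefore $\|U^2+U^3+\cdots\|\le22\tau^2$ and $Q(v)\ge\frac23|v|^2$. For $v\perp\one$ it follows that
\[
Q(\one+v)\ge Q(\one)-44\tau^2\sqrt d\,|v|+\tfrac23|v|^2\ge Q(\one)-726\,d\tau^4\ge Q(\one)-\tau^2/8 .
\]
By homogeneity, $Q(\one)-\tau^2/8\le\min_\Gamma Q\le Q(\one)$.

Next, $\one^TU^2\one$ is the sum over $j$ of the products of the $j$th column sum and the $j$th row sum of $U$. By \eqref{eq:cij}, this product is $2\tau^2$ if $j$ is counted by $\beta_\sigma$ and is $0$ otherwise, up to an error of at most $2d\tau^3$. The higher powers of $U$ contribute at most $\frac43d(4\tau)^3\le22d^2\tau^3$ to $Q_1(\one)$, because $d\ge4$. Thus
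\[
|Q_1(\one)-2\tau^2\beta_\sigma|\le24d^2\tau^3\le\tau^2/8 .
\]
Theorem \ref{thm:main} now gives $|\rho p^2/4-Q_0(\one)-2\tau^2\beta|\le\tau^2/4$. Consequently
\[
\beta\le k\quad\Longleftrightarrow\quad p^2\le\frac4\rho\bigl(Q_0(\one)+(2k+1)\tau^2\bigr).
\]
The vertices and this threshold are rational, and they can be computed in polynomial time.
\end{proof}

\end{document}
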